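# Near-Optimal Weights for Block-Sparse Recovery with Correlated Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a random block-sparse signal is recovered from Gaussian measurements by weighted $\ell_{1,2}$ minimization, the best weights minimize the expected statistical dimension of the descent cone. Existing closed-form rules minimize an upper bound that sees only the marginal probability of each block. We treat the expectation itself, with dependent blocks, and denote its infimum by $m^*$. If the second moment of the number of non-zero entries is at most a constant times its squared mean, weights achieving $(1+\varepsilon)m^*+O(\sqrt{m^*}+1)$ can be computed from the marginals and sampled supports, in polynomial time for fixed $\varepsilon$. For arbitrary priors the same holds with the factor $2+\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the first running time cannot be polynomial in $1/\varepsilon$. If the Small-Set Expansion Hypothesis also holds, the second factor cannot be brought arbitrarily close to one. We further identify, in a sparse regime, the priors for which the marginal bound is tight. For $q$ blocks of size one, the best rule based on marginals loses a factor of order $\log q/\log\log q$ in the worst case.

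## I. Introduction

Compressed sensing recovers a structured vector $x\in\mathbb R^n$ from few measurements $Ax$. Let the coordinates be partitioned into blocks $\mathcal V_1,\dots,\mathcal V_q$ of sizes $k_1,\dots,k_q$, and let $S\subseteq[q]$ be the set of blocks on which $x$ is non-zero. For positive weights $w$, consider

$$\mathsf P_w:\qquad \min_z\ \|z\|_{1,2,w}:=\sum_b w_b\|z_{\mathcal V_b}\|_2\quad\text{s.t.}\quad Az=Ax .$$

If $A$ has i.i.d. real Gaussian entries, $\mathsf P_w$ passes from failure to success when the number of rows crosses the statistical dimension of the descent cone at $x$ [2]. This dimension depends only on $S$ and $w$, and we write it as $\delta(S,w)$. For a random support, the distribution-aware design problem of [1], [3] is

$$m^*:=\inf_{w>0}m(w),\qquad m(w):=\mathbb E\,\delta(S,w).\tag{1}$$

Put $p_b=\mathbb P(b\in S)$, $k(S)=\sum_{b\in S}k_b$ and $d=\mathbb E\,k(S)>0$. Let $\phi_b(z)=\mathbb E(\chi_b-z)_+^2$, where $\chi_b$ is the norm of a standard Gaussian vector in $\mathbb R^{k_b}$. Daei, Haddadi and Amini [1] proved that

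$$m^*\le m(w^\circ)\le U:=\sum_b\min_{z\ge0}\big[p_b(k_b+z^2)+(1-p_b)\phi_b(z)\big],\tag{2}$$

where $w_b^\circ$ is the minimizer in the $b$th term. They left open for which priors this bound is tight. Whenever $w^\circ$ or $U$ appears, we assume $0<p_b<1$.

We study (1) itself, under two models.

- **Model 1** (*Bounded dispersion*): $\mathbb E\,k(S)^2\le Kd^2$ for a known $K$. The dependence between blocks is unrestricted. This covers every prior with $k(S)$ constant and every prior with $d\ge n/K$.
- **Model 2** (*Arbitrary prior*): nothing is assumed about the law of $S$.

An algorithm receives the block sizes, the marginals $p_b$ and independent samples of $S$.

### A. Related works

Optimal weights for prescribed sparsity levels in groups of coordinates or blocks are studied in [4], [5], [6]. Independent non-uniform priors are treated in [7]. Díaz et al. [3] introduced the criterion (1) and derived marginal weights for $k_b=1$, and [1] extended them to blocks. To our knowledge, no earlier method has an approximation guarantee for (1) under general dependent priors.

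We borrow several ideas. Lemma 1 is a variant of an estimate of Foygel and Mackey [8]. Guessing the labels of a few samples comes from approximation schemes for dense problems [9]. Rounding a linear program at a common quantile is used in scheduling [10] and metric labeling [11]. Our reduction is related in spirit to the hardness proof for weighted rank-one approximation in [12].

### B. Contributions

1. *Algorithms.* We approximate (1) within $1+\varepsilon$ in Model 1 and within $2+\varepsilon$ in Model 2, up to an additive $O(\sqrt{m^*}+1)$.
2. *Hardness.* Under complexity assumptions, Model 1 has no fully polynomial approximation scheme and Model 2 has no polynomial one.
3. *The value of marginals.* We bound the slack in (2) for every prior and characterize tightness in a sparse regime. For $k_b=1$, we determine the order of the worst-case loss from knowing only marginals.

### C. Application (correlated targets in DOA estimation)

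In the direction-of-arrival (DOA) model of [1], a block is an angular cell. Targets may travel in groups, and a scene may alternate between quiet and crowded states, so the cells are dependent. Earlier scenes supply the sampled supports that our algorithms need. This is only a motivation: our theorems concern Gaussian matrices, not steering matrices.

*Notation.* Logarithms are natural, and $\log_+=\max(\log,0)$. We write $w_S$ for the restriction of $w$ to $S$. The constants $c,C$ are absolute unless stated otherwise, and $C_\varepsilon$ depends only on $\varepsilon$. Throughout, $0<\varepsilon\le1/10$ and

$$m^+:=(\sqrt{m^*}+3)^2 .$$

## II. Main results

All proofs are in the Appendix.

**Theorem 1.** *In Model 1, with any block sizes, a randomized algorithm returns weights satisfying*

$$m(w)\le(1+\varepsilon)\,m^+\tag{3}$$

*with probability at least $0.9$. Its running time is $C(\varepsilon,K)$ times a fixed polynomial in $n$ and the input length.*

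**Theorem 2.** *In Model 2, with any block sizes, a randomized algorithm that uses only samples returns weights satisfying $m(w)\le(2+\varepsilon)m^+$ with probability at least $0.9$. Its running time is $(n/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$.*

**Remark 1.** The statistical dimension involves a multiplier $t$ of the weights, which may depend on $S$. The bound (2) forces one multiplier on all supports. With $t$ free, (1) becomes a non-convex rank-one fitting problem for the matrix $(t_Sw_b)$. Both algorithms rest on the fact that only few distributions of $t_S$ need to be tried. Their constants are large, and we do not claim that they are practical.

The Small-Set Expansion Hypothesis (SSEH) [13] states that for every $\eta>0$ there is $\theta>0$ for which the following problem is NP-hard. Given a regular graph on $N$ vertices, decide whether some set of $\theta N$ vertices has edge expansion at most $\eta$, or all such sets have edge expansion at least $1-\eta$.

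**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The following hold even if all $k_b=1$ and the prior is an explicit mixture of product distributions.*

1. *No randomized algorithm with running time polynomial in $n$, the input length and $1/\varepsilon$ achieves (3) in Model 1 with $K=2$.*
2. *If SSEH holds, there is $\varepsilon_0>0$ such that no randomized polynomial-time algorithm achieves (3) in Model 2 with $\varepsilon=\varepsilon_0$.*

We turn to the marginal weights. Their loss is controlled by the fluctuation of the number of active blocks,

$$\Gamma:=\mathbb E\big[|S|\log_+(|S|/d)\big].$$

**Theorem 4.**

1. *For every prior and all block sizes, $U\le(1+\varepsilon)(m^*+2\Gamma)+C_\varepsilon d$.*
2. *Put $\ell_b=\log(1/p_b)$. Consider a sequence of priors with bounded block sizes, $\min_b\ell_b\to\infty$, and $\max_b\ell_b/\min_b\ell_b$ bounded. Then*

$$m^*/U\to1\iff m(w^\circ)/U\to1\iff\Gamma/U\to0 .$$

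**Remark 2.** Part 2 answers the question of [1] in its regime. By part 1, $w^\circ$ is asymptotically optimal whenever $d+\Gamma=o(U)$, however strongly the blocks are correlated.

**Theorem 5.** *Let all $k_b=1$, let $q\ge16$, and put $R_q=\log q/\log\log q$.*

1. *Order the blocks so that $p_1\ge\dots\ge p_q$. For every prior, the weights $w_b=b^{1/(2R_q)}$ satisfy $m(w)\le CR_q\,m^*$.*
2. *For infinitely many $q$, there are two priors with equal marginals such that every $w$ has $m(w)\ge cR_q\,m^*$ under at least one of them. Under one of them, $m(w^\circ)\ge c\,m^*\log q$.*

## III. Example

The three quantities in (2) can differ even in Model 1. Let $S=\{1,\dots,j\}$ with $j$ uniform on $\{0,\dots,q\}$, and let all blocks have size $k$. Then $K=2$ is admissible. Send $k\to\infty$ and then $q\to\infty$.

In this limit $\phi_b(\sqrt k z)/k\to(1-z)_+^2$. Hence $w_b^\circ/\sqrt k\to1-p_b$ and $U/n\to\int_0^1p(2-p)\,dp$. By Lemma 1 below, the cost per coordinate of $w^\circ$ at $j=aq$ tends to

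$$a+\min_{t\ge0}\Big[\frac{t^2a^3}{3}+\int_a^1(1-ts)_+^2\,ds\Big].$$

This equals $2a/\sqrt3$ for $a\le1/\sqrt3$, and $1-\frac34(1-a^2)^2$ otherwise. Weights that increase geometrically with a large ratio approach the minimal cost $a$ for every $a$. Therefore

$$\frac Un\to\frac23,\qquad \frac{m(w^\circ)}n\to\frac35-\frac1{15\sqrt3}\approx0.562,\qquad\frac{m^*}n\to\frac12 .$$

## Appendix

We prove Theorems 1, 2 and 4 with $O(\varepsilon)$ in place of $\varepsilon$, which suffices. The algorithms need integrals and one-dimensional convex minimizations only to inverse-polynomial accuracy, and we suppress these numerical errors.

### A. Preliminaries

Put $G_b(z)=k_b+z^2-\phi_b(z)$ and

$$F(S,z)=\sum_{b\in S}(k_b+z_b^2)+\sum_{b\notin S}\phi_b(z_b)=\sum_{b\in S}G_b(z_b)+\sum_{b=1}^q\phi_b(z_b).$$

We call the last two sums the *support part* and the *background part*. Let

$$\Delta(S,w)=\inf_{t\ge0}F(S,tw)\in[k(S),n],\qquad\hat m(w)=\mathbb E\,\Delta(S,w).$$

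**Lemma 1.** *We have $\delta\le\Delta\le(\sqrt\delta+3)^2$. Consequently $\inf_w\hat m(w)\le m^+$, $\Delta\le28\delta$, and $\Delta\le(1+\varepsilon)\delta+C_\varepsilon k(S)$.*

*Proof.* For $S=\emptyset$ both quantities vanish. Otherwise let $D_t(g)=\operatorname{dist}(g,t\,\partial\|x\|_{1,2,w})$, with $g$ standard Gaussian. Polarity gives $\delta=\mathbb E\min_{t\ge0}D_t^2$ [2], and a direct computation gives $\mathbb ED_t^2=F(S,tw)$. So $\delta\le\Delta$.

The function $D_t(g)$ is convex in $t$ and 1-Lipschitz in $g$. Let $t_0$ be a median of its smallest minimizer, and put

$$Y=\min_{t\le t_0}D_t-\min_{t\ge t_0}D_t .$$

Convexity gives $D_{t_0}=\min_tD_t+|Y|$. The variable $Y$ is 2-Lipschitz and has median zero. By the Gaussian Poincaré inequality, $\mathbb EY^2\le2\operatorname{Var}Y\le8$. Thus $\sqrt\Delta\le\sqrt\delta+3$.

The consequences follow from Jensen's inequality, from $k(S)\ge1$, and from $\delta\ge1/2$, which holds because the descent cone contains a ray. ∎

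Define the normalized functions $\bar\phi_b(z)=\phi_b(\sqrt{k_b}z)/k_b$ and $\bar G_b(z)=G_b(\sqrt{k_b}z)/k_b$.

**Lemma 2.** *For $z\ge0$:*

- *(a) $G_b$ is convex and increasing, $z^2\le G_b(z)\le k_b+z^2$, and $G_b(\lambda z)\le\lambda^2G_b(z)$ for $\lambda\ge1$.*
- *(b) $\bar\phi_b(z)\ge(1-z)_+^2$. Hence $\bar G_b(z)\le2z$ for $z\le1$.*
- *(c) $\bar\phi_b(z)e^{k_b(z-1)^2/2}$ is non-increasing on $[1,\infty)$.*
- *(d) $\phi_b(z)\ge\frac12e^{-(z+2)^2/2}$ and $\phi_b(\sqrt{k_b}+z)\le2e^{-z^2/2}$. If $k_b=1$, then $\phi_b(z)\le e^{-z^2/2}$.*

*Proof.* (a) We have $0\le\phi_b\le k_b$ and $G_b(z)=\mathbb E[2z\chi_b+(z-\chi_b)_+^2]$. The integrand is convex and increasing, and its ratio to $z^2$ is non-increasing.

(b) This is the triangle inequality in $L^2$.

(c) The density $f$ of $\chi_b/\sqrt{k_b}$ is proportional to $u^{k_b-1}e^{-k_bu^2/2}$. So $f(u)e^{k_b(u-1)^2/2}$ decreases for $u\ge1$. Insert this in $\bar\phi_b(z)=\int_0^\infty s^2f(z+s)\,ds$.

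(d) For a standard Gaussian scalar $g$, we have $\phi_b(z)\ge\mathbb P(z+1\le|g|\le z+2)$. The second bound follows by integrating $\mathbb P(\chi_b>\sqrt{k_b}+s)\le e^{-s^2/2}$. For $k_b=1$, use $f(z+s)\le e^{-z^2/2}f(s)$. ∎

A *plan* consists of weights $w$ and a positive random variable $t$ that takes finitely many values and is jointly distributed with $S$. Its *cost* is $\mathbb EF(S,tw)$, which is at least $\hat m(w)$ and hence at least $d$. By Lemma 1, some plan costs at most $(1+\varepsilon)m^+$.

The next lemma compares a varying multiplier with a single fixed vector.

**Lemma 3.** *For every $w$ there is $y\in(0,\infty)^q$ such that $\sum_b\phi_b(y_b)\le\varepsilon d$ and, for all $S$ and $t\ge0$,*

$$\|y_S\|^2\le t^2\|w_S\|^2+3\varepsilon F(S,tw)+2(1+3\varepsilon)|S|\log_+\frac{|S|}d+C_\varepsilon k(S).$$

*Proof.* Put $\Phi(t)=\sum_b\phi_b(tw_b)$. For integers $r\ge0$, let $t_r=\min\{t\ge0:\Phi(t)\le de^r\}$. Set

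$$s_b^2=\min_{r\ge0}\big[(t_rw_b+2)^2+2(1+\varepsilon)r+B\big],\qquad y_b=\sqrt{k_b}+s_b .$$

By Lemma 2(d),

$$\sum_b\phi_b(y_b)\le4e^{-B/2}\sum_{r\ge0}e^{-(1+\varepsilon)r}\Phi(t_r)\le\frac{4e^{-B/2}d}{1-e^{-\varepsilon}} .$$

This is at most $\varepsilon d$ for a suitable $B=B(\varepsilon)$.

Given $t$, take $r=\lceil\log_+(\Phi(t)/d)\rceil$. Then $t_r\le t$, so $y_b^2\le(1+\varepsilon)^2(t^2w_b^2+2r)+C_\varepsilon k_b$. Since $\log_+a\le\varepsilon a+\log(1/\varepsilon)$,

$$|S|\,r\le|S|\log_+(|S|/d)+\varepsilon\Phi(t)+C_\varepsilon|S| .$$

Sum over $b\in S$ and use $t^2\|w_S\|^2+\Phi(t)\le F(S,tw)$. ∎

Fix an integer $J\ge1$. Define a distribution $\pi$ on $\{0,\dots,J\}$ by

$$\pi_j=(1+\varepsilon)^{-j}-(1+\varepsilon)^{-j-1}\quad(j<J),\qquad\pi_J=(1+\varepsilon)^{-J}.$$

A *profile* is a sequence $1\ge T_0\ge\dots\ge T_J\ge\varepsilon^{2J}$ of integer powers of $1+\varepsilon$. It is a monotone sequence in a set of $O(J/\varepsilon^2)$ values, so there are $\varepsilon^{-O(J)}$ profiles.

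**Lemma 4.** *Given a plan of cost $M$, there are a profile $T$, a random label $j$ with law $\pi$, and numbers $v_b\ge\varepsilon$ such that the plan $w_b=\sqrt{k_b}v_b$, $t=T_j$ costs at most $(1+O(\varepsilon))(M+n\pi_J)$. The term $n\pi_J$ can be omitted if the original $t$ takes its least value with probability at least $\pi_J$.*

*Proof. Quantization.* Enlarge the probability space so that $t=t(u)$, where $u$ is uniform on $(0,1)$ and $t(\cdot)$ is the left-continuous quantile function. Give label $j<J$ to the event $(1+\varepsilon)^{-j-1}<u\le(1+\varepsilon)^{-j}$, and label $J$ to the rest. Replace $t$ by $\tau_j=t((1+\varepsilon)^{-j-1})$ for $j<J$, and by $\tau_J=\min t$.

The support part does not grow. For $j<J$ we have $\tau_j\ge t(u/(1+\varepsilon))$. So the expected background part grows by at most a factor $1+\varepsilon$, plus $n\pi_J$ for the last label. Under the extra hypothesis, this inequality also holds for $j=J$, and the additive term is not needed.

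*Compression.* Put $T_0=1$ and

$$T_j=\max\{T_{j-1}\tau_j/\tau_{j-1},\ \varepsilon^{2j}\}.$$

Then $T_j$ is non-increasing and $T_j/\tau_j$ is non-decreasing. Call $l$ a *break* if this ratio strictly increases at $l$. At a break $T_l=\varepsilon^{2l}$, and hence $T_i\ge\varepsilon^{-2(l-i)}T_l$ for $i<l$.

Fix $b$ and put $z_j=\tau_jw_b/\sqrt{k_b}$. Let $v_b$ be the largest number such that $z_j':=T_jv_b\le\max(z_j,\varepsilon)$ for all $j$. Then $v_b\ge\varepsilon$. By Lemma 2(b), the expected support part, summed over all blocks, grows by at most $2\varepsilon d$.

For the background part, choose $j^*$ with $z'_{j^*}=\max(z_{j^*},\varepsilon)$. Let $l$ be the last break not exceeding $j^*$, or $l=0$ if there is none. Then $z_j'\ge z_j$ for all $j\ge l$, and $z_l'\ge\varepsilon$.

For $z\ge\varepsilon$ and integers $r\ge1$, apply Lemma 2(c) between $\max(z,1)$ and $\varepsilon^{-2r}z$. This gives

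$$\bar\phi_b(\varepsilon^{-2r}z)\le e^{-(\varepsilon^{-r}-1)^2/2}\,\bar\phi_b(z)\le\varepsilon^r\bar\phi_b(z).$$

Since $\pi_i\le2^{l-i}\pi_l$ for $i<l$,

$$\sum_{i<l}\pi_i\bar\phi_b(z_i')\le\pi_l\bar\phi_b(z_l)\sum_{r\ge1}(2\varepsilon)^r\le3\varepsilon\,\pi_l\bar\phi_b(z_l).$$

Thus the background part grows by at most a factor $1+3\varepsilon$.

Finally, round each $T_j$ up to a power of $1+\varepsilon$. By Lemma 2(a), this costs at most a factor $(1+\varepsilon)^2$. ∎

### B. Proof of Theorem 1

*Step 1: a bounded number of labels suffices.* Take a plan $(w,t)$ of cost $M\le(1+\varepsilon)m^+$, and take $y$ from Lemma 3. Let $t_*$ be the $\pi_J$-quantile of $t$. Define

$$t'=\max(t,t_*),\qquad w_b'=\min(w_b,y_b/t_*).$$

Since $t'w_b'\ge\min(tw_b,y_b)$, the background part grows by at most $\varepsilon d$.

The support part can grow only on the event $\mathcal E=\{t<t_*\}$, which has probability at most $\pi_J$. On $\mathcal E$ it was at least $t^2\|w_S\|^2$ and is now at most $k(S)+\|y_S\|^2$. Put $X=k(S)/d$, so that $\mathbb EX^2\le K$. By Lemma 3 and Hölder's inequality, the expected growth is at most

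$$3\varepsilon M+C_\varepsilon d\,\mathbb E\big[\mathbf 1_{\mathcal E}(X^{3/2}+X)\big]\le3\varepsilon M+C_\varepsilon K\pi_J^{1/4}d .$$

Choose $J=J(\varepsilon,K)$ so that the last term is at most $\varepsilon d$.

Lemma 4 now applies without the term $n\pi_J$. It gives a profile, a label $j$ and numbers $v_b\ge\varepsilon$ with

$$\sum_bk_bc_b(v_b)\le(1+O(\varepsilon))m^+,\qquad c_b(v):=\sum_{i=0}^J\big[p_{bi}\bar G_b(T_iv)+\pi_i\bar\phi_b(T_iv)\big].\tag{4}$$

Here $p_{bi}=\mathbb P(b\in S,\ j=i)$. These numbers are unknown to the algorithm.

*Step 2: rare blocks.* Put $\tilde p_b=\max(p_b,1/n)$, so that $\sum_bk_b\tilde p_b\le d+1\le2m^+$. Define $z_b$ by $\bar\phi_b(z_b)=\varepsilon\tilde p_b$, and let $\hat v_b=z_b/T_J$. Lemma 2(b) gives $\hat v_b\ge\varepsilon$. By Lemma 2(a),

$$c_b(\hat v_b)\le(1+3\varepsilon)^2c_b(v)+\varepsilon\tilde p_b\tag{5}$$

for all $v\ge\hat v_b/(1+3\varepsilon)$.

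We claim that (5) holds for every $v$ when $\tilde p_b<p_0$, for some $p_0=p_0(\varepsilon,K)>0$. Put $z=z_b/(1+3\varepsilon)$. For the remaining values of $v$,

$$c_b(v)\ge\pi_J\bar\phi_b(z),\qquad c_b(\hat v_b)\le2\varepsilon^{-4J-1}(1+z_b^2)\bar\phi_b(z_b).$$

It therefore suffices to show that

$$\frac{\bar\phi_b(z)}{(1+z_b^2)\bar\phi_b(z_b)}\to\infty\quad\text{as }\tilde p_b\to0,\text{ uniformly in }k_b.$$

If $z\le1-\varepsilon$, this follows from $\bar\phi_b(z)\ge\varepsilon^2$ and $z_b\le2$. Otherwise $z_b\ge(1+\varepsilon)\max(z,1)$, and Lemma 2(c) gives

$$\bar\phi_b(z)\ge e^{\varepsilon^2k_bz_b^2/3}\bar\phi_b(z_b).$$

In this case $k_b\le k_bz_b^2$, so the lower bound in Lemma 2(d) forces $k_bz_b^2\to\infty$ as $\tilde p_b\to0$. The claim follows. Each rare block receives the weight $\sqrt{k_b}\hat v_b$.

*Step 3: frequent blocks.* Let $\tilde p_b\ge p_0$. By (5) we may restrict $v$ to $[\varepsilon,\hat v_b]$. On this interval, Lemma 2(a),(c) bounds all $\bar G_b(T_iv)$ by a constant $B=B(\varepsilon,K)$.

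Take $N_0$ independent copies of $(S,j)$, and replace each $p_{bi}$ in $c_b$ by its empirical frequency. The expected uniform error on the interval is at most $B(J+1)/\sqrt{N_0}$. For a suitable $N_0=N_0(\varepsilon,K)$, this is at most $\varepsilon p_0\le\varepsilon\tilde p_b$. Choose $v_b$ to minimize the empirical function, which is convex. By (4), (5) and Markov's inequality, the resulting plan costs at most $(1+O(\varepsilon))m^+$ with probability at least $0.95$.

*Step 4: the algorithm.* Draw $N_0$ supports. Try every profile and each of the $(J+1)^{N_0}$ labelings of these supports, and form the weights of Steps 2 and 3. One of these $C(\varepsilon,K)$ candidates is the one analyzed above.

Estimate $\hat m$ for all candidates within $\varepsilon$, and return the best. Since $0\le\Delta\le n$, Hoeffding's inequality shows that $C(\varepsilon,K)n^2$ fresh samples suffice with probability $0.95$. The inequality $m\le\hat m$ completes the proof. ∎

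### C. Proof of Theorem 2

Let $J$ be the least integer with $n\pi_J\le\varepsilon$. The number of profiles is then $(n/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$.

In Lemma 4, cap each $v_b$ at $\varepsilon^{-2J}(1+\sqrt{2\log(n/\varepsilon)})$. By Lemma 2(c), this adds at most $\varepsilon$ to the cost. Then round $v_b$ up to a power of $1+\varepsilon$. Each weight now lies in a grid of polynomial size that does not depend on the prior.

Replace the prior by the empirical distribution $(\mu_S)$ of $\mathrm{poly}(n/\varepsilon)$ samples. By Hoeffding's inequality and a union bound, with probability $0.9$ this changes $\hat m$ by at most $\varepsilon$ on all grid vectors and on one fixed near-minimizer of $\hat m$. It therefore suffices to treat $(\mu_S)$.

*The linear program.* For each profile, solve a linear program with the following variables:

- a distribution $\alpha_S$ on labels for each sampled $S$, subject to $\sum_S\mu_S\alpha_S=\pi$;
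- a distribution $\beta_b$ on the grid of $w_b$ for each block;
- a coupling $\gamma_{Sb}$ of $\alpha_S$ and $\beta_b$ for each $b\in S$.

The objective is

$$\sum_S\mu_S\sum_{b\in S}\mathbb E_{(j,w)\sim\gamma_{Sb}}G_b(T_jw)+\sum_b\sum_j\pi_j\,\mathbb E_{w\sim\beta_b}\phi_b(T_jw).\tag{6}$$

The plan from Lemma 4 gives a feasible point for its profile. So the smallest optimal value over all profiles is at most $(1+O(\varepsilon))m^+$.

*Rounding.* For $u\in(0,1)$, let $w_b(u)$ be the $u$-quantile of $\beta_b$. Let $t_S(u)=T_j$, where $j$ is the $u$-quantile of $\alpha_S$. Then $w_b(u)$ is non-decreasing and $t_S(u)$ is non-increasing.

By Lemma 2(a), $G_b(tw)$ is a convex function of $\log t+\log w$. By the rearrangement inequality, its expectation with given marginals is smallest when $t$ and $w$ are oppositely ordered. Hence the support part of the plan $(w(u),t_S(u))$, averaged over $u$, is at most the first term of (6).

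For the background part, put

$$B(u,u')=\sum_S\mu_S\sum_b\phi_b\big(t_S(u)w_b(u')\big).$$

The constraint on the $\alpha_S$ makes the second term of (6) equal to $\iint B$. The function $B$ is non-negative, non-decreasing in $u$ and non-increasing in $u'$. Therefore

$$\iint B\ \ge\iint_{u>u'}\frac{B(u,u)+B(u',u')}2\,du\,du'=\frac12\int_0^1B(u,u)\,du .$$

So some $u$ gives a plan whose cost is at most twice (6). Only polynomially many distinct plans arise as $u$ varies. The algorithm returns the weights of the cheapest one over all profiles. ∎

### D. Proof of Theorem 3

All blocks have size one, and we write $\phi$ for $\phi_b$.

*Step 1: a finite problem.* Take rows $i$ with masses $\mu_i$, columns $j$ with masses $\kappa_j$, and numbers $\rho_{ij}\in[0,1]$. Define

$$V=\inf_{t,w>0}\sum_{i,j}\mu_i\kappa_j\big[\rho_{ij}(1+z_{ij}^2)+(1-\rho_{ij})\phi(z_{ij})\big],\qquad z_{ij}=t_iw_j .\tag{7}$$

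Put $\mu=\sum_i\mu_i$ and $\kappa=\sum_j\kappa_j$. Let $Q$ be an integer that makes all $Q\kappa_j$ integers, and create $Q\kappa_j$ blocks for column $j$. The prior draws row $i$ with probability $\mu_i/\mu$. It then activates each block of column $j$ independently with probability $\rho_{ij}$. We claim that

$$V-PQ^{-1/4}\le\mu m^*/Q\le\mu m^+/Q\le V+PQ^{-1/4},\tag{8}$$

where $P$ is polynomial in $\mu$, $\kappa$ and $1/a$, and $a$ is the least non-zero value of $\mu_i\kappa_j\rho_{ij}$.

The upper bound follows from Lemma 1, by using weights that are constant within columns.

For the lower bound, replace $z^2$ by $\min(z^2,B)$ in both $F$ and (7), where $B=1+\mu\kappa/a$. This can only lower $F$. It leaves $V$ unchanged, because $V\le\mu\kappa$.

Fix arbitrary block weights and a row $i$. The sums over $b\in S$ and over $b\notin S$ in the truncated $F(S,tw)$ are each monotone and continuous in $t$. Each has $n$ independent terms in $[0,2B]$. Control each sum by its variance at $O(n^{1/4})$ points that divide the range of its mean evenly, and use monotonicity in between. This shows that its expected deviation from its mean, uniformly in $t$, is $O(Bn^{3/4})$.

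Up to this error, we may use a single $t_i$ for each row. Giving all blocks of a column the weight of its cheapest block then cannot increase the cost. Together with Lemma 1 and $n=Q\kappa$, this proves (8).

*Step 2: the instance.* Take a graph with $N$ vertices and edge set $E\ne\emptyset$, and let $\theta=s/N\in(0,1)$. For a vertex set $X$, let $\xi=|X|/N$ and let $e(X)$ be the fraction of edges inside $X$. Put $D=\max_{|X|=s}e(X)$.

Let $1/\lambda$ be a large integer, and set

$$h=\lambda^2,\quad\sigma=h^{20},\quad H=\sigma^{-2},\quad L=(N|E|/h)^{100},\quad\omega=\lceil\sqrt{\log L}\,\rceil .$$

There are three levels. In the table, $v$ ranges over vertices, $e$ ranges over edges, and base masses are in brackets.

| Level | Rows | Columns |
|---|---|---|
| 1 | $\mathsf A_0\,[H]$, $\mathsf A_v\,[1/N]$, $\mathsf A_e\,[\lambda/\lvert E\rvert]$ | $\mathsf C\,[1]$ |
| 2 | $\mathsf X_0\,[H]$, $\mathsf X_v\,[1/N]$ | $\mathsf Y_0\,[H]$, $\mathsf Y_v\,[1/N]$ |
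| 3 | $\mathsf R\,[1]$ | $\mathsf B_0\,[H]$, $\mathsf B_v\,[(2-2\theta)/N]$ |

At level $l$, multiply row masses by $L^{-l}$ and column masses by $L^l$. The rows and columns with index $0$ are called *floors*. Set $\rho_{ij}=1$ when $i$ and $j$ are on the same level and at least one is a floor.

The following entries are *links*, with strengths $\nu_{ij}$:

- $(\mathsf X_v,\mathsf B_v)$, $(\mathsf A_v,\mathsf B_v)$, $(\mathsf A_v,\mathsf Y_v)$, $(\mathsf X_v,\mathsf B_0)$ and $(\mathsf A_0,\mathsf Y_v)$, each of strength $1/N$;
- $(\mathsf A_e,\mathsf B_v)$ for $v\in e$, of strength $1/|E|$.

If the levels of a link differ by $r$, put $Z_{ij}=(\omega/\sigma^2)^r$ and define $\rho_{ij}\in(0,1)$ by

$$\mu_i\kappa_j\rho_{ij}=\nu_{ij}h^{11}/(\sigma Z_{ij})^2 .$$

All other $\rho_{ij}$ are zero.

Write the objective of (7) as $V_0-W+\Xi$. Here $V_0=O(h^{-80})$ is the total mass of same-level entries. The *reward* $W\le5$ is the sum of $\mu_i\kappa_j(1-\phi(z_{ij}))$ over same-level entries without a floor. The remainder $\Xi\ge0$ consists of the $z^2$ terms of same-level floor entries and all terms between different levels. We show that

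$$V=V_0-\max_Xg(X)+O(h),\tag{9}$$

where

$$\begin{aligned}g(X)&=\xi+\lambda e(X)+\xi(1-\xi)+(2-2\theta)(1-\xi)\\&=2-2\theta+\theta^2-(\xi-\theta)^2+\lambda e(X).\end{aligned}$$

*Step 3: upper bound in (9).* Given $X$, switch on $\mathsf C$ and $\mathsf R$, the rows $\mathsf A_v,\mathsf X_v$ for $v\in X$, the rows $\mathsf A_e$ for $e\subseteq X$, and the columns $\mathsf B_v,\mathsf Y_v$ for $v\notin X$. No link has both ends on. Put $\zeta=h^{-2}$ for everything that is on, and $\zeta=\sigma$ otherwise.

At level $l$, let $t_i=\alpha_l\zeta_i$ and $w_j=\beta_l\zeta_j$, where

$$\alpha_l\beta_l=h^3,\qquad\alpha_1\beta_2=\alpha_2\beta_3=3\omega/\sigma^2 .$$

It follows that $\alpha_1\beta_3=9\omega^2/(\sigma^4h^3)$. Same-level entries with both ends on have $z=1/h$, so $W\ge g(X)-O(h)$. The remainder $\Xi$ is $O(h)$, for the following reasons.

- Same-level floor entries contribute $O(H\sigma^2h^2+H^2\sigma^4h^6)$.
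- Entries whose row level exceeds their column level have total mass $O(H^2/L)$.
- The other entries between levels have total mass $O(H^2L^2)$ and $z\ge3\omega$, so $\phi(z)\le L^{-9/2}$.
- Each link has $1\le z_{ij}\le9\sigma Z_{ij}h^{-5}$, so its $\rho$-term is $O(\nu_{ij}h)$. The strengths sum to $7$.

*Step 4: lower bound in (9).* Step 3, with $X$ the whole vertex set, gives $V<V_0$. So we may consider a solution with $\Xi\le5$. Its same-level floor entries satisfy

$$z_{\mathsf A_0\mathsf C}\le3\sigma,\qquad z_{\mathsf R\mathsf B_0}\le3\sigma,\qquad z_{\mathsf X_0\mathsf Y_0}\le3\sigma^2 .$$

The entries $(\mathsf A_0,\mathsf Y_0)$ and $(\mathsf X_0,\mathsf B_0)$ have $\rho=0$ and mass at least $L$. By Lemma 2(d), both have $z\ge\omega/2$. Since the matrix $z$ has rank one, $z_{\mathsf A_0\mathsf B_0}\ge\omega^2/(12\sigma^2)$.

For each row $i\ne\mathsf R$, let $\zeta_i$ be $\sigma t_i$ divided by the multiplier of the floor row on its level. Define $\zeta_j$ in the same way for each column $j\ne\mathsf C$. Every link then has $z_{ij}\ge Z_{ij}\zeta_i\zeta_j/12$. Hence

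$$\sum_{\text{links}}\nu_{ij}\zeta_i^2\zeta_j^2\le C\sigma^2h^{-11}.\tag{10}$$

Floors have $\zeta=\sigma$. So (10) bounds the averages over $v$ of $\zeta_{\mathsf X_v}$ and of $\zeta_{\mathsf Y_v}$ by $Ch^{-11/2}$.

Declare a row or column on if $\zeta\ge h^7$, and regard $\mathsf C$ and $\mathsf R$ as on. The entries in $W$ satisfy $z\le3\zeta_i$ on level 1, $z\le3\zeta_i\zeta_j$ on level 2, and $z\le3\zeta_j$ on level 3. Since $1-\phi(z)\le\min(1,2z)$, the entries with an end off contribute $O(h)$ to $W$.

By (10), the links with both ends on have total strength $O(\sigma^2h^{-39})=O(h)$. Switch off their rows. This removes entries of total mass $O(h)$ from $W$.

Now let $X=\{v:\mathsf B_v\text{ is off}\}$, and let $\xi'\le\xi$ be the fraction of rows $\mathsf A_v$ that are on. At most a fraction $\xi$ of the $\mathsf X_v$ and a fraction $1-\xi'$ of the $\mathsf Y_v$ are on. A row $\mathsf A_e$ can be on only if $e\subseteq X$. Therefore

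$$W\le\xi'+\lambda e(X)+\xi(1-\xi')+(2-2\theta)(1-\xi)+O(h)\le g(X)+O(h).$$

This proves (9).

*Step 5: conclusion.* Enlarging $X$, or deleting random vertices from it, gives $e(X)\le D+2(\xi-\theta)_+/\theta$. Thus

$$\max_Xg(X)=2-2\theta+\theta^2+\lambda D+O(\lambda^2/\theta^2).$$

An estimate of $V$ within $O(h)$ therefore determines $D$ within $O(\lambda/\theta^2)$.

Choose $Q$ polynomial in $N|E|/h$ so that the errors in (8) are at most $h$. Given $w$, we can estimate $m(w)$ to inverse-polynomial accuracy by sampling $\min_tD_t(g)^2$ from the proof of Lemma 1. So weights that satisfy (3) yield $V$ within $\varepsilon V+O(h)$.

For part 1, take a simple graph and $\lambda=N^{-5}$. Add a column of mass $\kappa$ with all $\rho_{ij}=1$. This raises $V$ by exactly $\mu\kappa$. It also ensures $n/2\le k(S)\le n$, so Model 1 holds with $K=2$. An inverse-polynomial $\varepsilon$ now determines $D$ exactly, which decides whether the graph has a clique of size $s$.

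For part 2, apply SSEH with $\eta=1/3$. The two cases have $D\ge2\theta/3$ and $D\le\theta/3$, with $\theta$ constant. A sufficiently small constant $\lambda$ and $\varepsilon_0=h^{81}$ distinguish them, since $V=O(h^{-80})$. ∎

### E. Proof of Theorem 4

*Part 1.* Take any plan $(w,t)$, of cost $M$, and the vector $y$ from Lemma 3. Then

$$U\le\mathbb EF(S,y)\le(1+\varepsilon)d+\mathbb E\|y_S\|^2\le(1+3\varepsilon)(M+2\Gamma)+C_\varepsilon d .$$

Take the infimum over plans and apply the last inequality of Lemma 1.

*Part 2.* Let $\ell_-$ and $\ell_+$ be the least and greatest $\ell_b$. Testing $z=\sqrt{k_b}+\sqrt{2\ell_b}$ shows that the $b$th term of $U$ is at most $(2+o(1))p_b\ell_b$. This bounds $w_b^\circ$ from above and, by Lemma 2(d), from below. Uniformly in $b$,

$$(w_b^\circ)^2=(2+o(1))\ell_b .\tag{11}$$

In particular $d=o(U)$. By part 1 and (2), $\Gamma/U\to0$ implies $m^*/U\to1$, which implies $m(w^\circ)/U\to1$.

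For the remaining implication, put $a=\log_+(|S|/d)$. Since $d\ge qe^{-\ell_+}$, we have $a\le\ell_+$. Use the multiplier $t^2=(1+\varepsilon)(1-a/\ell_+)$.

Lemma 2(d) gives $\phi_b(z)\le C'e^{-z^2/(2+\varepsilon)}$, where $C'$ depends on $\varepsilon$ and on the bound for the block sizes. By (11), eventually $\phi_b(tw_b^\circ)\le C'p_be^a$. These terms sum to at most $C'(d+|S|)$. Also $\|w^\circ_S\|^2\ge\ell_-|S|$ eventually. Therefore

$$m(w^\circ)\le(1+\varepsilon)U-(\ell_-/\ell_+)\Gamma+(2C'+1)d .$$

Since $\varepsilon$ is arbitrary, $m(w^\circ)/U\to1$ forces $\Gamma/U\to0$. ∎

### F. Proof of Theorem 5

By Lemma 1, we may use $\hat m$ in place of $m$.

*Part 1.* Write $R=R_q$ and $s=|S|\ge1$, and take $t^2=4Rs^{-1/R}$. Then

$$t^2w_b^2=4R(b/s)^{1/R}\ge4\log(b/s),$$

so $\sum_b\phi(tw_b)\le2s$. By convexity, $e^{a/R}\le1+a$ for $0\le a\le\log q$. Moreover, $\sum_{b\in S}\log_+(s/b)\le\log(s^s/s!)\le s$. Hence

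$$\hat m(w)\le CR\Big(2d+\mathbb E\sum_{b\in S}\log\frac b{|S|}\Big).\tag{12}$$

Now take any weights $w'$, and let $r(b)$ be the rank of $w_b'$ in increasing order. For any $t$, write $F=F(S,tw')$. Then $F\ge r(b)\phi(tw_b')$, and Lemma 2(d) gives

$$\sum_{b\in S}\log\frac{r(b)}s\le s\log\frac{2F}s+t^2\|w_S'\|^2+4s\le7F .$$

By rearrangement, $\sum_bp_b\log b\le\sum_bp_b\log r(b)$. So the bracket in (12) is at most $9\hat m(w')$, which proves part 1.

*Part 2.* Split the blocks into groups $I_1,\dots,I_J$ with $|I_j|=2^j$, where $J$ is large. Put $p_b=2^{-j}/J$ on $I_j$. Two priors have these marginals.

- Under the first, $S=\{b\}$ with probability $p_b$. Equal weights give $m^*=O(J)$.
- Under the second, $S=I_j$ with probability $2^{-j}/J$, and $S$ is empty otherwise. Use the weight $B^j$ on $I_j$, the multiplier $B^{-j-1/2}$ when $S=I_j$, and let $B\to\infty$. This gives $m^*\le2$.

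Fix $w$, and let $a_j$ be a median of the weights in $I_j$. Call $j$ *$h$-flat* if $a_i\le2a_j$ for some $i\ge j+h$. For such $j$ and large $h$, Lemma 2(d) gives

$$\Delta(I_j,w)\ge2^{j-1}\inf_{z\ge0}\big[z^2+2^h\phi(2z)\big]\ge c\,2^jh .\tag{13}$$

Take $h=\lfloor J/(8\log_2J)\rfloor$. If at least $J/10$ indices in $[J/4,J/2]$ are $h$-flat, then $\hat m(w)\ge ch$ under the second prior, as required.

Otherwise at least $J/8$ of these indices are not flat. Among them choose $j_1<\dots<j_r$ with gaps at least $h$ and $r\ge J/(8h)\ge\log_2J$. Then $a_i\ge2^ra_{j_1}\ge Ja_{j_1}$ for all $i\ge3J/4$.

Under the first prior, with probability at least $1/8$, the active block $b$ lies in such a group $I_i$ and has $w_b\ge a_i$. In that case

$$\Delta(\{b\},w)\ge\inf_{z\ge0}\big[J^2z^2+2^{j_1-1}\phi(z)\big]\ge cJ^2 .$$

So $w$ loses a factor $cJ$ under the first prior. Since $J\asymp\log q$, the first assertion follows.

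Finally, the derivation of (11) uses only bounded block sizes and $\max_bp_b\to0$. It shows that for $w^\circ$ every $j\in[J/3,J/2]$ is $\lfloor J/2\rfloor$-flat. By (13), $\hat m(w^\circ)\ge cJ$ under the second prior. ∎
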